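# A MINIMAX TURNPIKE THEOREM FOR ANALYTIC FAMILIES OF ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

In outline, an adaptive *plan* chooses, is charged for its choice, and learns something before it chooses again. Three things fix the problem:

$\mathcal A$, a nonempty measurable space of choices, with $\mathcal P$ the set of distributions (*mixes*) over $\mathcal A$;

$Y$, a nonempty set of observations, whose finite sequences are *histories* and whose infinite sequences are *courses*;

$\ell$, a rule attaching to each nonempty history $u$ a measurable loss function $\ell_u:\mathcal A\to[0,1]$.

One may read $\ell_u(a)$ as the shortfall of $a$ from the best performance at time $|u|$, the length of $u$. An environment supplies the course, either outright or at random, without regard to the choices made. The plan knows only a family to which the environment belongs, and its aim is to hold the total loss finite throughout that family.

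To be precise, a plan $\tau$ assigns a mix to each history. Write $\omega|t$ for the first $t$ terms of a course $\omega$, and $\ell_u(p)=\int\ell_u\,dp$. The losses of $\tau$ on $\omega$ and their sums are

$$x_t(\tau)=\ell_{\omega|t}\big(\tau(\omega|(t-1))\big),\qquad N_T(\tau)=\sum_{t\le T}x_t(\tau).$$

The plan is *good* on $\omega$ if $N_T(\tau)$ is bounded. To treat families in which this is too much to ask, let a *rate* be a nondecreasing function $r$ with $r(0)=0$. Call a sequence $(x_t)$ in $[0,1]$ *$r$-summable* if

$$\sup_{T\ge0}\Big[\sum_{t\le T}x_t-c\,r(T)\Big]<\infty\quad\text{for every }c>1 .$$

For the losses of $\tau$ this supremum will be written $X_c(\tau)$, and $\tau$ is *$r$-good* if its losses are $r$-summable. Thus $0$-good means good, and for unbounded $r$ the requirement is $\limsup N_T/r(T)\le1$.

Holland (*A new kind of turnpike theorem*, Bull. Amer. Math. Soc. 75 (1969)) takes for $\mathcal A$ a given set of plans, for the observation their current ranks $\mu_t(\cdot)$, and for the loss, after normalization, $1-\mu_t/\sup\mu_t$. He shows that a reproductive plan is good in every environment, provided that one distribution $P_0$ gives positive mass to the good members of $\mathcal A$ in each. This hypothesis is far from necessary. Let $\mathcal A=Y=[0,1]$, charge the distance from choice to observation, and allow all monotone courses. Only the limit of a course can be a good fixed choice, so no $P_0$ will do. Yet repeating the last observation loses at most $2$.

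This note replaces the hypothesis, for analytic families, by one which is necessary as well as sufficient. Where Holland asks for a distribution over plans that meets each environment, we ask that each distribution over environments be met by some plan. The criterion is simplest under the condition

(C) $\mathcal A$ is a compact metric space and each $\ell_u$ is continuous.

For a law $\nu$ on courses, define the *Bayes risks* $b_t$ and the number $B_r(\nu)$ by

$$b_t=\inf_{a\in\mathcal A}\mathbf E_\nu\big[\ell_{\omega|t}(a)\mid\mathcal F_{t-1}\big],\qquad B_r(\nu)=\nu\{(b_t)\text{ is }r\text{-summable}\}.$$

Here $\mathcal F_t$ is generated by $\omega|t$, and regular conditional distributions are used. Two kinds of family will be considered.

The first is a family of random environments $\nu_\theta$, $\theta\in\Theta$. In this case $Y$ is Polish, and plans and the maps $u\mapsto\ell_u(a)$ are required to be Borel. The family is *analytic* if $\Theta$ is a nonempty analytic subset of a Polish space and $\theta\mapsto\nu_\theta(G)$ is Borel for each Borel $G$. It is *dominated* if there is one law $\lambda$ with $\nu_\theta\ll\lambda$ on every $\mathcal F_T$. (This holds whenever $Y$ is countable, or the observations have joint densities. The laws may be mutually singular on whole courses.) A prior $Q$ on $\Theta$ gives the law $\nu_Q=\int\nu_\theta\,dQ$. Theorem 1 shows, for analytic dominated families under (C), that the greatest probability of $r$-goodness which a plan can guarantee in all environments is exactly $\inf_QB_r(\nu_Q)$. A reproductive plan attains it.

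The second is a set $\mathcal E$ of courses, as in Holland's note, with $Y$ arbitrary. It is *analytic* if there is a set $R$ of pairs $(u,s)$, $s\in\mathbb N^{|u|}$, such that

$$\omega\in\mathcal E\iff\text{there is }z\in\mathbb N^{\mathbb N}\text{ with }(\omega|t,z|t)\in R\text{ for all }t .$$

When $Y$ is Polish this includes all Borel sets, and all sets analytic in the usual sense. Theorem 2 gives the Bayesian criterion for analytic $\mathcal E$ under (C), and a criterion in terms of trees which needs no topology on $\mathcal A$. The courses on which a given plan is good form an analytic set (let $z_1$ bound the total loss). Hence every family covered by Holland's theorem lies inside one for which Theorem 2 supplies a good plan.

Holland's estimate has since been much sharpened by the theory of multiplicative weights (cf. Freund and Schapire, J. Comput. System Sci. 55 (1997), and Koolen and van Erven, COLT 2015), but these bounds still rest on the prior mass of the competitors. Exact conditions for finite loss are known for particular losses. Bousquet, Hanneke, Moran, van Handel and Yehudayoff (arXiv:2011.04483) and Lu (arXiv:2312.00170, arXiv:2609.28551) treat mistakes in classification. Attias, Hanneke, Kalavasis, Karbasi and Velegkas (arXiv:2307.03848) treat uniformly bounded loss in regression. For random environments and zero-one losses, Wu and Santhanam (arXiv:2001.03710) characterize finite loss by decompositions into uniformly predictable subfamilies.

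The equality of minimax and Bayes values is classical over a finite horizon (cf. Abernethy, Agarwal, Bartlett and Rakhlin, COLT 2009). Over an infinite horizon, Ryabko (arXiv:1610.08249) obtains a partial minimax theorem for average logarithmic loss. Martin's determinacy of Blackwell games (J. Symbolic Logic 63 (1998)) is close to the case of Theorem 2 with finite alphabets and Borel $\mathcal E$. The contribution here is an exact Bayesian test for finite total loss, and for every prescribed rate, which holds for general losses satisfying (C) and against an opponent confined to a given family of laws.

The *reproductive plan* $\rho$ will be used in the following form, whose update is that of Gaillard, Stoltz and van Erven (arXiv:1402.2044). Let $P_0$ be a distribution on a *population* $\mathfrak T$ of plans, whose mixes depend measurably on $\tau$. Let $\Pi$ be the law of $(\tau,\eta)$, where $\tau$ has law $P_0$ and, independently, $\eta=1/k$ with probability $2^{1-k}$, $k\ge2$. Put $F_0=1$ and

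$$\rho(\omega|(t-1))=\frac{\int\eta F_{t-1}\,\tau(\omega|(t-1))\,d\Pi}{\int\eta F_{t-1}\,d\Pi},\qquad F_t=F_{t-1}\big[1+\eta\,(x_t(\rho)-x_t(\tau))\big].$$

The denominators are positive and finite, since $2^{-t}\le F_t\le(3/2)^t$. In a countable population every member is given positive mass, and $\rho$ is Borel if the members and the losses are. The first lemma is a known form of Holland's theorem. It and the next rest on the inequality

$$\ln[1+\eta(x-x')]\ge\eta(1-\eta)x-\eta(1+\eta)x'\qquad(x,x'\in[0,1],\ 0<\eta\le\tfrac12),\tag{1}$$

which follows from $\ln(1+d)\ge d-d^2$ for $d\ge-\frac12$ and $(x-x')^2\le x+x'$.

LEMMA 1. *Let $c>0$. On any course for which $P_0\{\tau:X_c(\tau)<\infty\}>0$, one has $X_{c'}(\rho)<\infty$ for all $c'>c$.*

PROOF. The loss $x_t(\rho)$ is the average of $x_t(\tau)$ with weights $\eta F_{t-1}$, so $\int F_t\,d\Pi=1$ for all $t$. Choose $n$ with $q=P_0\{X_c(\tau)\le n\}>0$. For $\eta=1/k$, (1) gives

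$$1\ge2^{1-k}q\exp\big\{\eta(1-\eta)N_T(\rho)-\eta(1+\eta)(n+c\,r(T))\big\}.$$

Take $k$ so large that $c(1+\eta)/(1-\eta)\le c'$. ▲

A law is *finitely branching* if each history of positive probability has a finitely supported distribution for the next observation. It is *in* $\mathcal E$ if every course whose initial segments all have positive probability belongs to $\mathcal E$. Such a law involves only countably many observations, so every plan is measurable for it.

LEMMA 2. *Let $\nu$ be a finitely branching law, or a Borel law in the Polish setting above.*

(a) *Suppose that $x_t,x'_t\in[0,1]$ are $\mathcal F_t$-measurable and $\mathbf E_\nu[x_t-x'_t\mid\mathcal F_{t-1}]\le2^{-t}$. Then, almost surely, $(x_t)$ is $r$-summable if $(x'_t)$ is.*

(b) *Under* (C), $B_r(\nu)=\max_\tau\nu\{\tau\text{ is }r\text{-good}\}$.

PROOF. For $\eta=1/k$ the products

$$\prod_{t\le T}\frac{1+\eta(x_t-x_t')}{1+2^{-t}}$$

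form a nonnegative supermartingale, and so are almost surely bounded. By (1), $\sum_{t\le T}x_t-\frac{1+\eta}{1-\eta}\sum_{t\le T}x'_t$ is almost surely bounded above. As $k\ge2$ is arbitrary, (a) follows.

For any plan $\tau$, (a) applies with $x_t=b_t$ and $x'_t=x_t(\tau)$. This gives one inequality in (b). For the other, let $\beta$ choose the first member of a fixed dense sequence in $\mathcal A$ whose conditional expected loss is below $b_t+2^{-t}$. There is one, because that loss is continuous in $a$. Apply (a) with $x_t=x_t(\beta)$ and $x'_t=b_t$. ▲

The usual minimax theorem does not apply to the probability of goodness, which need not be semicontinuous in the plan. It does apply once plans are held to a budget and allowed to withdraw part of their stake. We use it in Kneser's form (C. R. Acad. Sci. Paris 234 (1952)): if $S$ is compact and convex, $M$ is convex, and a real function $J$ on $S\times M$ is affine in each variable and upper semicontinuous on $S$, then

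$$\max_S\inf_MJ=\inf_M\max_SJ.$$

The passage from one budget to all budgets follows the pattern of the perfect set theorem and of Solecki's covering theorem (J. Symbolic Logic 59 (1994)).

THEOREM 1. *Assume* (C). *For every analytic dominated family $\{\nu_\theta\}$ and every rate $r$,*

$$\max_\tau\ \inf_\theta\ \nu_\theta\{\tau\text{ is }r\text{-good}\}=\inf_Q B_r(\nu_Q),$$

*and the maximum is attained by a reproductive plan with a countable population. In particular, some plan is almost surely good in every environment if and only if, for every prior $Q$, the Bayes risks of $\nu_Q$ are $\nu_Q$-almost surely summable.*

PROOF. Call the right side $V$. Averaging over $Q$ and using Lemma 2(b) shows that no plan guarantees more than $V$. It remains to attain $V$, and we may suppose $V>0$.

The density of $\nu_\theta$ on $\mathcal F_T$ is a weakly Borel, hence Borel, function of $\theta$ with values in the separable space $L^1(\lambda)$. The graph of the sequence of these densities is analytic, and so is a continuous image of $\mathbb N^{\mathbb N}$. Since priors can be pushed forward, we may assume that $\Theta=\mathbb N^{\mathbb N}$ and that each density is an $L^1$-continuous function of $\theta$. Below, $\nu$ denotes a mixture of the $\nu_\theta$. It too is absolutely continuous with respect to $\lambda$ on each $\mathcal F_T$.

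Fix rationals $c>1$ and $0<\gamma<V$, and put $\Delta_t=c\,(r(t)-r(t-1))$.

Let $\pi_t$ range over the Borel maps from histories of length $t-1$ to measures on $\mathcal A$ of mass at most $1$, identified when equal $\lambda$-almost everywhere. These correspond to the positive linear maps $f\mapsto\pi_t(f)$ of norm at most $1$ from $C(\mathcal A)$ to $L^\infty(\mathcal F_{t-1},\lambda)$. (Apply Riesz's theorem pointwise, using a countable dense rational subspace containing $1$.) By the theorems of Alaoglu and Tychonoff they form a compact convex set in the topology given by the functionals

$$\int g\,\pi_t(f)\,d\lambda,\qquad g\in L^1(\lambda),\ f\in C(\mathcal A).$$

The functional $\int g\,\ell_{\omega|t}(\pi_t)\,d\lambda$ is continuous too, because $g\ell_{\omega|t}$ is an $L^1$-limit of simple $C(\mathcal A)$-valued functions.

Write $m_t=\pi_t(\mathcal A)$ for the stake remaining at time $t$. For $n\ge1$ let $S_n$ consist of the sequences $\pi=(\pi_t)$ such that, $\lambda$-almost surely,

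$$m_{T+1}\le m_T\quad\text{and}\quad\sum_{t\le T}\big[\ell_{\omega|t}(\pi_t)-\Delta_tm_t\big]\le n\qquad\text{for all }T\ge1.\tag{2}$$

Each condition can be tested against nonnegative $g$, so $S_n$ is compact and convex in the product topology. It contains $0$. Each condition is $\mathcal F_T$-measurable, so (2) also holds $\nu$-almost surely. Put $m_\infty=\inf_tm_t$ and

$$J_T(\pi,\nu)=\int m_T\,d\nu,\qquad J(\pi,\nu)=\int m_\infty\,d\nu .$$

On $S_n$ the functions $J_T$ are continuous and decrease to $J$. Thus $J$ is upper semicontinuous in $\pi$ and affine in each variable.

A plan $\tau$ gives a member of $S_n$ by staking everything until its budget is exceeded. Namely, let $m_t=1$ if $N_s(\tau)-c\,r(s)\le n-1$ for all $s<t$, let $m_t=0$ otherwise, and put $\pi_t=m_t\tau$. One step loses at most $1$, so (2) holds. Therefore

$$\nu\{X_c(\tau)\le n-1\}\le\max_{\pi\in S_n}J(\pi,\nu).\tag{3}$$

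Conversely, $\pi\in S_n$ gives the plan $\tau_\pi$ which uses $\pi_t/m_t$, or a fixed mix if $m_t=0$. Where (2) holds and $m_\infty>0$, choose $t_0$ with $m_t\le c\,m_\infty$ for $t>t_0$. Then

$$m_\infty N_T(\tau_\pi)\le n+\sum_{t\le T}\Delta_tm_t\le n+c\,r(t_0)+c^2m_\infty r(T).$$

Since $m_\infty\le1$, it follows that

$$\nu\{X_{c^2}(\tau_\pi)<\infty\}\ge\nu\{m_\infty>0\}\ge J(\pi,\nu).\tag{4}$$

Call a set of parameters *served* if there are $n$ and $\pi\in S_n$ with $J(\pi,\nu_\theta)\ge\gamma$ for all $\theta$ in the set. We claim that $\Theta$ is a countable union of served sets.

Suppose not. Delete from $\Theta$ every cylinder which is a countable union of served sets. There are only countably many cylinders, so the remainder $Z$ is a nonempty closed set. A *portion* will mean a nonempty intersection of $Z$ with a cylinder. No portion is served, for otherwise its cylinder would have been deleted.

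Take a portion $U$ and an integer $n\ge1$. Since $U$ is not served, Kneser's theorem, applied to $S_n$ and the finite mixtures from $U$, gives $\nu=\sum_iq_i\nu_{\theta_i}$ with $\theta_i\in U$ and $\max_{S_n}J(\cdot,\nu)<\gamma$. The compact sets $\{\pi:J_T(\pi,\nu)\ge\gamma\}$ decrease and have empty intersection. Hence, for some $T$ and $\delta>0$,

$$J_T(\pi,\nu)\le\gamma-\delta\qquad\text{for all }\pi\in S_n .$$

Choose portions $U_i$ with $\theta_i\in U_i\subset U$, each fixing at least the first $n$ coordinates, on which the density on $\mathcal F_T$ stays within $L^1$-distance $\delta$ of its value at $\theta_i$. For any mixtures $\nu_i$ of environments from $U_i$ we then have

$$J\Big(\pi,\sum_iq_i\nu_i\Big)\le J_T\Big(\pi,\sum_iq_i\nu_i\Big)\le\gamma\qquad\text{for all }\pi\in S_n.\tag{5}$$

Now begin with $U=Z$ and $n=1$. Select $U_i$ with probability $q_i$, and repeat the construction with $U_i$ and $n+1$. The selected portions are closed and nested, and shrink to a random point. Let $Q$ be its law. Given the first $n-1$ selections, the law of the course is a mixture of the kind in (5). Averaging over these selections gives $J(\pi,\nu_Q)\le\gamma$ for every $n$ and every $\pi\in S_n$. By (3), every plan has $\nu_Q\{X_c(\tau)<\infty\}\le\gamma$. Lemma 2(b) then gives $B_r(\nu_Q)\le\gamma<V$. This contradiction proves the claim.

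For each rational pair $(c,\gamma)$ take a countable cover by served sets, and for each of these sets take the corresponding plan $\tau_\pi$. Let $\rho$ be the reproductive plan on this countable population. Given $\theta$, a rational $0<\gamma<V$ and $c'>1$, choose a rational $c>1$ with $c^2<c'$. By (4) and Lemma 1,

$$\nu_\theta\{X_{c'}(\rho)<\infty\}\ge\gamma .$$

Let $\gamma$ increase to $V$, and then let $c'$ decrease to $1$. The events decrease to the event that $\rho$ is $r$-good. ▲

(The demand may also vary with the environment. Under the same assumptions, let $g:\Theta\to[0,1]$ be Borel. Some plan is $r$-good with probability at least $g(\theta)$ for each $\theta$ if and only if $B_r(\nu_Q)\ge\int g\,dQ$ for all $Q$. Necessity follows from Lemma 2(b). For sufficiency, apply the theorem to the nonempty sets $\{g\ge\gamma\}$, $\gamma$ rational, and combine the resulting plans by Lemma 1.)

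A set of courses with uncountably many possible observations is not dominated, and Holland's $\mathcal A$ need not be compact. His setting therefore calls for a different argument.

A *tree* with root $v_0$ is a set of histories extending $v_0$ which contains $v_0$ and everything between $v_0$ and each of its members. A *forcing tree* carries a weight $w(u)\in[0,1]$ at each node other than the root, subject to this requirement: for each nonterminal node and each mix $p$, some immediate successor $u$ has $\ell_u(p)\ge w(u)$. An *$r$-trap* in $\mathcal E$ is a forcing tree, with empty root and no terminal nodes, in which every infinite branch belongs to $\mathcal E$ and has weights that are not $r$-summable.

Fix $c>1$ and define $\Delta_t$ as before. For a forcing tree with root $v$ and no infinite branch, define its *yield* to be

$$\inf_{u\text{ terminal}}\ \sum_{|v|<t\le|u|}\big[w(u|t)-\Delta_t\big].$$

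For a node $v$ of a tree $H$, let $D(v)$ be the supremum of the yields of such trees contained in $H$ and rooted at $v$. The one-node tree shows that $D(v)\ge0$. The next lemma adapts Littlestone's standard optimal algorithm (Machine Learning 2 (1988)). Similar weighted trees occur in the paper of Attias et al. and in the sequential minimax dimension of Raman, Subedi and Tewari.

LEMMA 3. *If $D$ is finite at the root $v_0$ of $H$, some plan loses at most $D(v_0)+1+c\,r(|u|)$ between $v_0$ and any $u\in H$.*

PROOF. Let $u$ be an immediate successor of $v$ in $H$, with $|u|=t$. Prefixing an edge of weight $0$ shows that $D(u)\le D(v)+\Delta_t$. So $D$ is finite throughout $H$, and

$$w(u)=D(v)-D(u)+\Delta_t+2^{-t}>0 .$$

There is a mix $p$ with $\ell_u(p)<w(u)$ for all these successors. Otherwise those with $w(u)\le1$ would meet the forcing requirement at $v$. Attaching to each a tree of yield greater than $D(u)-2^{-t-1}$ would give a yield of at least $D(v)+2^{-t-1}$, which is impossible. Use such a mix at each $v$ and add the inequalities. ▲

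The proof of the second theorem combines an ordinal descent, as in the paper of Bousquet et al., with the device of unfolding an analytic set (cf. §21 of Kechris's *Classical descriptive set theory*).

THEOREM 2. *Let $\mathcal A$ and $Y$ be arbitrary, let $\mathcal E$ be an analytic set of courses, and let $r$ be a rate. The following are equivalent:*

(i) *some plan is $r$-good on every course in $\mathcal E$;*

(ii) *some reproductive plan with a countable population is $r$-good on every course in $\mathcal E$;*

(iii) *there is no $r$-trap in $\mathcal E$.*

*Under* (C) *they are also equivalent to*

(iv) *$B_r(\nu)>0$ for every finitely branching law $\nu$ in $\mathcal E$.*

PROOF. Clearly (ii) implies (i). Given a trap and a plan, the forcing requirement leads along a branch on which each loss is at least the corresponding weight. So (i) implies (iii).

Assume (iii), and fix a rational $c>1$. We may suppose that the set $R$ defining $\mathcal E$ is closed under initial segments. For a subset $K\subset R$ with the same property and $\xi=(u,s)\in K$, let

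$$H(K,\xi)=\{u':\text{some }(u',s')\in K\text{ extends }\xi\}.$$

This is a tree with root $u$. Let $K'$ consist of those $\xi\in K$ for which $D(u)=\infty$ in $H(K,\xi)$. Prefixing edges of weight $0$ shows that $K'$ is again closed under initial segments. Put $K_0=R$ and $K_{\alpha+1}=K_\alpha'$, and take intersections at limit ordinals. The sequence becomes constant at a set $K$ with $K'=K$.

Suppose $K$ is nonempty. We build a trap in stages $n=1,2,\ldots$, starting from the empty pair. At a pair $\xi=(u,s)\in K$ of stage $n$, attach a forcing tree in $H(K,\xi)$ with root $u$, no infinite branch, and yield greater than $n+c\,r(|u|)$. Its yield is positive, so its terminal nodes properly extend $u$. For each terminal node $u'$ select $(u',s')\in K$ extending $\xi$, and make it a pair of stage $n+1$.

The union is a forcing tree without terminal nodes. An infinite branch $\omega$ passes through every stage, and the selected sequences $s$ join into a $z$ which shows that $\omega\in\mathcal E$. When the branch leaves stage $n$, at time $T$, its total weight exceeds $n+c\,r(T)$. The union is thus an $r$-trap, contrary to (iii).

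Hence $K$ is empty, and each $\xi\in R$ has a *level* $\alpha$, defined by $\xi\in K_\alpha\setminus K_{\alpha+1}$. Levels do not increase under extension, and Lemma 3 applies to $H(K_\alpha,\xi)$.

For each finite integer sequence $s$, of length $n$ say, define a plan $\tau_{c,s}$ as follows. After $n$ observations it forms $\xi=(\omega|n,s)$. If $\xi\in R$ has level $\alpha$, it follows the plan of Lemma 3 for $H(K_\alpha,\xi)$ as long as the history stays in that tree. In all other circumstances it uses a fixed mix.

Let $\omega\in\mathcal E$, with witness $z$. The levels of $(\omega|t,z|t)$ form a nonincreasing sequence of ordinals, so they equal some $\alpha$ from some time $n$ on. The course then remains in $H(K_\alpha,(\omega|n,z|n))$, and Lemma 3 gives $X_c(\tau_{c,z|n})<\infty$. The plans $\tau_{c,s}$, for all rational $c>1$ and all $s$, form a countable population. By Lemma 1 its reproductive plan is $r$-good on $\omega$. This proves (ii).

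Now assume (C). By Lemma 2(b), (i) gives $B_r(\nu)=1$ for all the laws in (iv). For the converse, suppose there is an $r$-trap, and let $v$ be one of its nodes, of length $t-1$. As $u$ runs over the immediate successors of $v$, the weakly open sets

$$\{p:\ell_u(p)>w(u)-2^{-t}\}$$

cover the compact set $\mathcal P$. Finitely many successors $u_i$ suffice. Kneser's theorem gives probabilities $q_i$ with

$$\sum_iq_i\big[\ell_{u_i}(p)-w(u_i)\big]\ge-2^{-t}\qquad\text{for all }p\in\mathcal P .$$

Use these as the transition probabilities at $v$. The result is a finitely branching law $\nu$ in $\mathcal E$ for which

$$\mathbf E_\nu[w(\omega|t)-b_t\mid\mathcal F_{t-1}]\le2^{-t}.$$

The weights are $r$-summable on no branch, so Lemma 2(a) gives $B_r(\nu)=0$. Thus (iv) implies (iii). ▲

Two consequences make no mention of priors. Call a family *solvable* if one plan is good in all of its environments (almost surely, if they are random). Courses are given the product of the discrete topologies, and a compact subfamily of a random family is one indexed by a compact subset of $\Theta$.

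COROLLARY. *Assume* (C). *An analytic set of courses, or an analytic dominated family, is solvable if either of the following holds:*

(a) *each compact subfamily is solvable;*

(b) *for each unbounded rate $r$, some plan is $r$-good in every environment (almost surely, in the random case).*

PROOF. The courses of a finitely branching law form a compact set, so (a) gives condition (iv) of Theorem 2. In the random case, (a) and Lemma 2(b) give $B_0(\nu_Q)\ge Q(C)$ for each compact $C\subset\Theta$. A probability on an analytic set is tight, so $B_0(\nu_Q)=1$, and Theorem 1 applies.

If the family is not solvable, the theorems give a mixture $\nu$ of its environments with $\nu\{\sum b_t=\infty\}>0$. By Egorov's theorem the partial sums diverge uniformly on a set of positive probability. Let $r(T)$ be half the infimum of $\sum_{t\le T}b_t$ over that set. Then $r$ is an unbounded rate and $B_r(\nu)<1$. By Lemma 2(b), (b) fails. ▲

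For these families, then, Holland's distribution $P_0$ may be chosen anew for each compact subfamily. Alternatively it may be chosen anew for each unbounded rate $r$, and need then give positive mass only to the $r$-good plans.

Condition (C) cannot simply be dropped from the Bayesian criterion. Let $\mathcal A=Y=\mathbb N$, allow all courses, and charge $1$ when the choice does not exceed the observation and $0$ otherwise. Every law has $b_t=0$, yet the full tree with all weights $\frac12$ is a $0$-trap.

Nor can analyticity be dropped from Theorem 2. Let $\mathcal A=Y=\{0,1\}$ and charge $1$ for a wrong guess. A plan is good on only countably many courses, since once its losses stay below $\frac12$ its mixes determine the rest of the course. A Bernstein set, being uncountable, is therefore not solvable. But its closed subsets are countable, and so are solvable by Lemma 1. Hence (iii) and (iv) hold for it.

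The populations in both theorems depend on the family and are not obtained effectively, and the plans of Theorem 2 are not asserted to be measurable in the history. Nothing is claimed here for undominated families of random environments, or for plans which see only the loss of their own choice.
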